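\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\CH}{\mathrm{CH}}

\title{Faster Structural Dimension Reduction in Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smallest set that contains given target variables and onto which a Bayesian network collapses is their directed convex hull. Heng, Guo and Sun compute it in $O(n(n+m))$ time in a network with $n$ vertices and $m$ edges. We give a deterministic algorithm that takes $O((n+m)\log^5 n+\min\{nd,m\sqrt n\}\log^3 n)$ time, where $d$ is the maximum in-degree. Up to logarithmic factors, this lowers the cost from quadratic to linear for bounded in-degree, lowers it from cubic to quadratic for dense networks, and saves a factor of at least $\sqrt n$ at every density. The same total time suffices to maintain the hull while targets are added one at a time. We also test collapsibility onto a given set in linear time, and show that a further polynomial saving would beat exhaustive search for a triangle problem. Proofs are given in the appendix.
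\end{abstract}

\section{Introduction}\label{sec-1}

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution for each vertex. A query usually concerns only a few of the variables, and one would like to answer it in a small subnetwork. Marginalization can, however, create dependences that the induced subgraph does not show. The network is called collapsible onto a set of variables when the marginal model on that set equals the model of the induced subgraph.

For undirected models, the smallest collapsible set containing given targets was studied by Madigan and Mosurski \cite{MM} in the decomposable case and by Wang, Guo and He \cite{WGH} in general. A method based on minimal separators appears in \cite{HHS}. Collapsibility of DAG models was studied by Kim and Kim \cite{KK} and by Xie and Geng \cite{XG}.

The closest work to ours is that of Heng, Guo and Sun \cite{HGS}. They identified the minimum collapsible set with the directed convex (d-convex) hull of the targets. Their algorithm CMDSA finds the hull by repeatedly absorbing minimal d-separators, with a time bound of $O(n(n+m))$. Deng et al.\ \cite{DSLL} later introduced strong d-convex hulls for estimate collapsibility, with a hull algorithm that searches moral graphs for non-adjacent pairs in each round. Heng, Hu and Sun \cite{HHuS} study decompositions for local and parallel inference. We know of no earlier bound for the hull below $O(n(n+m))$.

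The expense of CMDSA comes from starting a new search for each separator. It takes quadratic time even on a directed path whose two ends are the targets. The searches are hard to share, because each runs in the moral graph of a different ancestral set. We replace these graphs by one forest on the current set, and prove that this forest changes little as the set grows. Our results are as follows.

\begin{itemize}
\item D-convexity is equivalent to a local condition on the forest, and can be tested in $O(n+m)$ time (Theorem~\ref{thm:criterion}).
\item The hull can be computed, and maintained under the addition of targets, in total time
\[
O\bigl((n+m)\log^5 n+\min\{nd,\;m\sqrt n\}\log^3 n\bigr),
\]
where $d$ is the maximum in-degree (Theorem~\ref{thm:main}). A discrete network stored as full probability tables has size at least $2^d$, so the time is near-linear in the size of every such network.
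\item A triangle problem reduces to the hull problem, and on the resulting instances both $nd$ and $m\sqrt n$ are at most of the order of exhaustive search (Proposition~\ref{prop:hard}).
\end{itemize}

Several ingredients are borrowed. The vertices we absorb come from separators close to a vertex, as in \cite{HGS}. Deleting the edges that leave observed vertices is a standard device \cite{Dar}. The sets $S(v)$ below are the districts in Richardson's ordered local Markov property \cite{Ric}. They form an elimination forest \cite{Liu}, and our local condition resembles the test for a perfect elimination ordering \cite{RTL}. The bound on changes to the forest is a counterpart, for splitting, of the bound on parent changes in mergeable trees \cite{GKSTW}. Running two searches alternately is an idea of Even and Shiloach \cite{ES}.

Section~\ref{sec-2} fixes notation and states the results we quote. Section~\ref{sec-3} introduces the forest, and Section~\ref{sec-4} gives the algorithm. Section~\ref{sec-5} contains the reduction, and Section~\ref{sec-6} concludes.

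\section{Preliminaries}\label{sec-2}

Let $G=(V,E)$ be a DAG with $n$ vertices, $m\ge1$ edges and maximum in-degree $d$. We write $\pa(v)$ for the set of parents of $v$, and $\fa(v)=\pa(v)\cup\{v\}$ for its family. For $A\subseteq V$, the set $\An(A)$ consists of $A$ and its ancestors, and $G_A$ is the induced subgraph. The moral graph of a DAG joins two vertices when they lie in a common family. Let $I(G)$ be the set of d-separation statements of $G$, and let $I(G)_A$ consist of those involving only vertices of $A$.

\begin{definition}[D-convexity \cite{HGS}]
A path between non-adjacent vertices $u,v\in H$ is an \emph{inducing path} of $H$ if each of its interior vertices in $H$ is a collider, and each collider is an ancestor of $u$ or $v$. The set $H$ is \emph{d-convex} if it has no inducing path.
\end{definition}

We use the following known results.
\begin{itemize}
\item[(F1)] A set $H$ is d-convex if and only if $I(G)_H=I(G_H)$ \cite{HGS}. This also follows from the marginalization theorem for ancestral graphs \cite{RS}. Every $R\subseteq V$ has a smallest d-convex superset, its \emph{hull} $\CH(R)$. Under faithfulness, this is the minimum collapsible set containing $R$ \cite{HGS}.
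\item[(F2)] For disjoint $X,Y,Z$, the set $Z$ d-separates $X$ from $Y$ if and only if it separates them in the moral graph of $G_{\An(X\cup Y\cup Z)}$. The parents of a vertex d-separate it from its other non-descendants \cite{LDLL}.
\item[(F3)] A minimum spanning forest of an initially edgeless $n$-vertex graph can be maintained deterministically in $O(\log^4n)$ amortized time per edge insertion or deletion \cite{HDT}.
\item[(F4)] A forest can be maintained under edge insertions, edge deletions and distance queries in $O(\log n)$ amortized time per operation \cite{ST}.
\end{itemize}
Graphs are given by adjacency lists. Times refer to a random access machine with words of $O(\log n)$ bits.

\section{The elimination forest with its properties}\label{sec-3}

Let $H\subseteq V$ carry a linear order $\prec$ in which $u\prec v$ whenever $u$ is a proper ancestor of $v$ in $G$. For $v\in H$, put
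\[
V_v=\An(\{u\in H:u\preceq v\}),\qquad B(v)=V_v\setminus\bigcup_{u\prec v}V_u .
\]
The sets $B(v)$ are the \emph{blocks}. They partition $\An(H)$, and we write $\tau(x)=v$ when $x\in B(v)$. By the choice of order, $B(v)\cap H=\{v\}$ and $v$ has no child in $V_v$. Every $x\in B(v)$ has a directed path to $v$. This path stays in $B(v)$, because the sets $V_u$ are closed under taking ancestors.

Let $K$ be the undirected graph on $\An(H)$ obtained from $G_{\An(H)}$ by deleting every edge whose tail is in $H$ and ignoring directions. Each block is connected in $K$. Let $C(v)$ be the component of $v$ in the induced subgraph $K[V_v]$, and let $S(v)=C(v)\cap H$. Then $C(v)$ is the union of the blocks $B(u)$ with $u\in S(v)$. If $u\prec v$, then $C(u)$ is either contained in $C(v)$ or disjoint from it.

\begin{definition}[Elimination forest]
The forest $T$ has vertex set $H$. The \emph{$T$-parent} $\pi(u)$ is the first $v\succ u$ with $u\in C(v)$. If there is no such $v$, then $u$ is a root.
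\end{definition}

Thus $S(v)$ is the vertex set of the subtree at $v$, and $C(v)$ is the union of $B(v)$ and the sets $C(u)$ over the $T$-children $u$ of $v$. As $z$ increases from $u$, the set $C(u)$ remains a component of $K[V_z]$ until a block adjacent to it is added. Hence
\begin{equation}\label{eq:parent}
\pi(u)\text{ is the first $z\succ u$ whose block is joined to $C(u)$ by an edge of $K$.}
\end{equation}

\begin{definition}[Defects and forced vertices]
Let $v\in H$, and let $\Gamma_v$ be the moral graph of $G_{V_v}$. A \emph{defect} at $v$ is a pair $(w,y)$ with $y\in C(v)$, $w\in H\cap\fa(y)$ and $w\notin\fa(v)$. A vertex $p\in\pa(v)\setminus H$ is \emph{forced by $v$} if it is adjacent in $\Gamma_v$ to a component of $\Gamma_v-\fa(v)$ that meets $H$.
\end{definition}

The next lemma turns a defect into a new vertex of the hull. It needs only one path, and that path may be chosen freely.

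\begin{lemma}\label{lem:force}
Let $v\in H$.
\begin{itemize}
\item[(i)] A vertex forced by $v$ belongs to every d-convex superset of $H$.
\item[(ii)] If $(w,y)$ is a defect at $v$, then every path from $y$ to $v$ in $K[V_v]$ meets $\pa(v)\setminus H$. Its first vertex in that set is forced by $v$.
\end{itemize}
\end{lemma}

We say that $v\in H$ satisfies the \emph{local condition} if
\begin{equation}\label{eq:local}
\begin{aligned}
H\cap\pa(y)&\subseteq\pa(v)&&\text{for every }y\in B(v),\\
H\cap\fa(u)&\subseteq\pa(v)&&\text{for every $T$-child $u$ of $v$.}
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:criterion}
The following statements are equivalent, and can be decided in $O(n+m)$ time:
\begin{itemize}
\item[(i)] $H$ is d-convex;
\item[(ii)] no vertex of $H$ has a defect;
\item[(iii)] every vertex of $H$ satisfies the local condition.
\end{itemize}
\end{theorem}

We enlarge $H$ by one vertex $p$ at a time. If $p\notin\An(H)$, we place $p$ last and call the step an \emph{extension}. If $p\in B(v)$, we place $p$ immediately before $v$ and call the step a \emph{split}. A split replaces $B(v)$ by the two consecutive blocks $B(v)\cap\An(p)$ and $B(v)\setminus\An(p)$. Both steps keep the order compatible with ancestry, and neither changes $V_z$ for any $z$ already in $H$.

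An extension also leaves $C(z)$, the subtree at $z$ and the sets $H\cap\fa(y)$, $y\in C(z)$, unchanged for every old $z$. Its only effect on $T$ is to add $p$ and to make some roots $T$-children of $p$. The effect of a split is as follows, with primes denoting objects after the step.

\begin{lemma}[Locality]\label{lem:split}
Consider a split at $p\in B(v)$. Let $v=z_0,z_1,\dots,z_l$ be the path from $v$ to its root in $T$.
\begin{itemize}
\item[(i)] We have $C'(z)\subseteq C(z)$ for all $z\in H$. If $z$ is off the path, then $B(z)$, $C(z)$, the subtree at $z$ and the sets $H\cap\fa(y)$, $y\in C(z)$, are unchanged.
\item[(ii)] A vertex off the path keeps its $T$-parent, or remains a root, except that a $T$-child of $v$ may become a $T$-child of $p$.
\item[(iii)] The vertex $z_l$ remains a root. If $z_{i+1}$ is no longer the $T$-parent of $z_i$, then $C'(z_i)\cap C'(z_{i+1})=\emptyset$.
\end{itemize}
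\end{lemma}

When $z_i$ loses its $T$-parent $z_{i+1}$, we say that a \emph{break} occurs at $z_i$. One split can cause many breaks, but the total is small.

\begin{theorem}\label{thm:breaks}
Any sequence of extensions and splits causes $O(n\log n)$ breaks.
\end{theorem}

\section{A faster algorithm for d-convex hulls}\label{sec-4}

Fix an integer $D\ge1$. A vertex is \emph{light} if it has at most $D$ parents in $G$, and \emph{heavy} otherwise. With $D=d$ there are no heavy vertices. A vertex $v\in H$ is \emph{small} if $|S(v)|\le D+1$, and \emph{large} otherwise. If $v$ is light and large, any $D+2$ members of $S(v)$ include some $w\notin\fa(v)$, and $(w,w)$ is a defect.

Each light vertex of $H$ is marked \emph{open}, \emph{passed} or \emph{failed}. To \emph{test} a small light vertex is to decide its local condition. If the condition holds, we mark the vertex passed. Otherwise we mark it failed and store a defect.

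Heavy vertices are treated directly. When a heavy $v$ enters $H$, we compute the components of $\Gamma_v-\fa(v)$. They never change afterwards, because $V_v$ does not. As soon as a component meets $H$, its neighbours in $\Gamma_v$ are put on a queue.

\begin{algorithm}[ht]
\caption{Block splitting}\label{alg}
\textbf{Input:} a DAG $G$, an integer $D\ge1$, and targets given one at a time.\\
\textbf{Output:} a set $H$ that, after each target, is the hull of the targets so far.

\smallskip
Start with $H=\emptyset$. For each target $r\notin H$, call \textsc{Insert}$(r)$, and then apply the following rules in any order until none applies.
\begin{itemize}
\item[(a)] If the queue is not empty, remove a vertex $p$ from it. If $p\notin H$, call \textsc{Insert}$(p)$.
\item[(b)] If $v$ is failed, or is open and large, take a defect at $v$. Find a forced vertex $p$ by Lemma~\ref{lem:force}(ii), and call \textsc{Insert}$(p)$.
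\item[(c)] If $v$ is open and small, test $v$.
\end{itemize}
\textsc{Insert}$(p)$:
\begin{enumerate}
\item If $p\in\An(H)$ and $\tau(p)$ is small, let $z^*$ be the last small vertex on the path from $\tau(p)$ to its root, and put $X=S(z^*)\setminus\{z^*\}$. Otherwise put $X=\emptyset$.
\item Add $p$ to $H$ by an extension or a split, and update the queue.
\item Test every light vertex of $X$. Mark $p$ open if it is light, and likewise $z^*$ if it is defined.
\end{enumerate}
\end{algorithm}

A vertex $z\in X$ has $|S(z)|\le D$ before the split, and $S'(z)\subseteq S(z)\cup\{p\}$. It is therefore still small when it is tested.

The implementation, given in the appendix, does not store all of $T$. It recovers small subtrees on demand from a minimum spanning forest of $K$, which also supplies the paths for Lemma~\ref{lem:force}(ii). Each test reuses the work of the previous test on the same block, and Theorem~\ref{thm:breaks} bounds how much must be redone.

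\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} maintains the d-convex hull of the targets. If $G$ has $h$ heavy vertices, it can be implemented deterministically in total time
\[
O\bigl((n+m)\log^5n+nD\log^3n+h(n+m)\bigr).
\]
Consequently the hull of any set can be computed, and the hull of any growing set of targets can be maintained, in total time
\[
O\bigl((n+m)\log^5 n+\min\{nd,\;m\sqrt n\}\log^3 n\bigr).
\]
\end{theorem}

The strong d-convexity of Deng et al.\ \cite{DSLL} amounts to the following condition: $H$ is d-convex, and any two non-adjacent parents of a vertex of $\An(H)$ lie in $H$.

\begin{corollary}\label{cor:strong}
The smallest strongly d-convex superset of $R$ can be computed within the time of Theorem~\ref{thm:main} plus $O(md)$. For bounded in-degree, both hulls take $O(n\log^5n)$ time.
\end{corollary}

\begin{example}
Let $\pa(x)=\{q\}$, $\pa(a)=\pa(b)=\{x\}$, $\pa(p)=\{q,x\}$ and $\pa(v)=\{a,b,p\}$, where $q$ has no parents. The targets arrive in the order $a,b,v$.

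After two extensions, the blocks are $\{q,x,a\}$ and $\{b\}$, and $\pi(a)=b$. The pair $(a,a)$ is a defect at $b$, and the path $a,x,b$ forces $x$. The split at $x$ causes a break at $a$, and leaves the d-convex set $\{x,a,b\}$.

The third target adds the block $\{p,v\}$. Now $(x,p)$ is a defect at $v$, which forces $p$. After this split, the only edge of $T$ is $\pi(x)=p$, and all local conditions hold. The hull is $V\setminus\{q\}$.
\end{example}

\section{An obstacle to further improvement}\label{sec-5}

Since d-convexity can be tested in linear time, one may hope for a linear-time hull algorithm on all DAGs. The following reduction shows what that would entail.

\begin{proposition}\label{prop:hard}
Given a tripartite graph with parts $I,J,Q$ of sizes $a,a,a^2$, one can construct in $O(a^3)$ time a DAG with $n=O(a^2)$ and $m=O(a^3)$, a set $R$ and a vertex $t$, such that $t\in\CH(R)$ if and only if every vertex of $J$ lies in a triangle.
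\end{proposition}

Exhaustive search examines $a^4$ triples. A hull algorithm with time $O(n+mn^{1/2-\varepsilon})$ or $O(n+m+(nd)^{1-\varepsilon})$, for fixed $\varepsilon>0$, would solve the triangle problem in $O(a^{4-\delta})$ time for some $\delta>0$. Fast matrix multiplication achieves such a saving for the triangle problem, and we know of no other method that does. The proposition is thus evidence about combinatorial algorithms, and is not an unconditional lower bound.

\section{Conclusion and Discussion}\label{sec-6}

The minimum collapsible set can be found in near-linear time whenever the maximum in-degree is within a polylogarithmic factor of $1+m/n$. This includes networks of bounded in-degree and dense networks. Adding targets does not require a new computation, which partly removes a limitation noted in \cite{HGS}. It remains open whether linear time is possible for bounded in-degree, and whether $m\sqrt n$ can be improved for very sparse DAGs with a few large families.

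{\bf Limitations}: The results are worst-case bounds, and we report no experiments. The dynamic spanning forest may make the algorithm slower than CMDSA on small networks. Removal of targets is not supported. The bounds cover finding the reduced structure, and not computing its conditional distributions.

\appendix

\section*{Basic results}

The three lemmas of this section implement Algorithm~\ref{alg}. They use the results of Section~\ref{sec-3}, whose proofs below do not depend on them.

Give a vertex $x$ the mass $\mu(x)=1+\deg_G(x)$, and let $W=\mu(V)=n+2m$. Lay out the blocks, in the order $\prec$, as consecutive intervals of positive integers, with a block $B$ receiving length $\mu(B)$.

Each block is held by a \emph{record}, to which its vertices point. The \emph{owner} of the record is the vertex of $H$ in the block. When a record $\rho$ is created, let $\lambda(\rho)$ be the length of its interval, and let its \emph{key} be the midpoint of that interval, rounded down. These two numbers never change.

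An extension creates a record for the new block. A split cuts an interval in two. The part containing the key keeps the old record $\rho$, possibly with a new owner. The other part is \emph{moved} to a new record $\rho'$. Every key stays inside the interval of its block, so keys increase along $\prec$. The moved interval lies strictly on one side of the midpoint of the original interval of $\rho$. Therefore
\begin{equation}\label{eq:half}
\lambda(\rho')\le\lambda(\rho)/2 .
\end{equation}

\begin{lemma}\label{lem:records}
The moved parts have total mass $O(W\log n)$. Blocks and records can be maintained in total time $O(W\log n)$.
\end{lemma}

\begin{proof}
By \eqref{eq:half}, a vertex is moved at most $\log_2W=O(\log n)$ times. The block created by an extension is found by a backward search, in time proportional to its mass.

For splits, store at each vertex the number of its children in its own block. Let $A=B(v)\cap\An(p)$ and $Z=B(v)\setminus A$. A backward search from $p$ inside $B(v)$ lists $A$ in $O(\mu(A))$ time. A vertex $x\ne p$ of $B(v)$ lies in $Z$ exactly when all its children in $B(v)$ do, and $v$ is the only vertex of $B(v)$ with no such child. So $Z$ can be listed in $O(\mu(Z))$ time: start from $v$, and count for each parent encountered how many of its children have been listed.

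Run the two searches alternately, one step at a time. When the first ends, both masses are known, and hence so is the part to be moved. Complete the search for that part, and clear the temporary counters. Then update the record pointers and stored child counts by scanning the moved part and its edges. The time is proportional to the mass of the moved part.
\end{proof}

\begin{lemma}\label{lem:forest}
With total maintenance time $O(W\log^5n)$, each of the following takes $O(D\log n)$ amortized time:
\begin{itemize}
\item[(i)] given $v\in H$, finding $D+2$ members of $S(v)$ if $v$ is large, and the subtree at $v$ if $v$ is small;
\item[(ii)] finding $z^*$ and $X$ in \textsc{Insert}, and the $T$-children of all vertices of $X$ after the split;
\item[(iii)] given a defect at a light vertex $v$, finding a vertex forced by $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Give the edge of $K$ that comes from $x\to y$ the weight $0$ if $x$ and $y$ share a block, and otherwise the key of the record of $y$. Break ties by a fixed numbering of the edges. Maintain the minimum spanning forest $F$ by (F3), and a copy of it by (F4).

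An extension adds only edges into the new block. A split deletes the edges out of $p$, and changes weights only on edges that meet the moved part. By Lemma~\ref{lem:records}, there are $O(W\log n)$ insertions and deletions in all. Each changes at most two edges of $F$.

The components of the weight-$0$ edges are the blocks. Hence $F$ contains a spanning tree of each block, and contracting the blocks gives a forest $\bar F$ on $H$. Each record stores its $\bar F$-neighbours in a search tree ordered by key. These entries are updated when $F$ changes or an end of an edge is moved. The total maintenance time is $O(W\log^5n)$.

For any threshold, the edges of weight at most that threshold give the same components in $F$ as in $K$. Take the key of $v$ as the threshold. The edges of $K$ concerned are those inside blocks and those of $K[V_v]$, so the component of $v$ is $C(v)$. It follows that $F[C(v)]$ is connected, and that $S(v)$ is the component of $v$ in $\bar F[\{u:u\preceq v\}]$.

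To \emph{explore} from $v$, start with $Y=\{v\}$, and repeatedly add the $\prec$-first $\bar F$-neighbour of $Y$ outside $Y$. Let $z$ lie on the path from $v$ to its root. While $Y\subsetneq S(z)$, some neighbour of $Y$ is $\preceq z$, and every such neighbour lies in $S(z)$. So $Y$ passes through each of these sets $S(z)$ in turn. It equals one of them exactly when all its neighbours come after $\max Y$, and then $z=\max Y$. With a heap holding the first unused neighbour of each member of $Y$, the first $k$ steps take $O(k\log n)$ time. Here we use that $\bar F$ is a forest, so no vertex is reached twice.

The exploration also gives the edges of $\bar F[S(v)]$. Process $S(v)$ in increasing order with a union--find structure. The $T$-children of $z$ are then the last vertices of the current components that contain its earlier $\bar F$-neighbours. Stopping when $S(v)$ is complete, or at $D+2$ vertices, proves (i).

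For (ii), exploring at most $D+2$ vertices from $\tau(p)$ gives $z^*$ and $X$. After the split, go through $X$ in decreasing order, and apply (i) to each vertex not yet covered. The subtrees found are disjoint and lie in $X\cup\{p\}$. Together they cost $O(D\log n)$.

For (iii), let $(w,y)$ be the defect. The $F$-path from $y$ to $v$ lies in $C(v)$. A vertex $q\in\pa(v)\setminus H$ is on this path exactly when
\[
\mathrm{dist}_F(y,q)+\mathrm{dist}_F(q,v)=\mathrm{dist}_F(y,v).
\]
There are at most $D$ candidates. By Lemma~\ref{lem:force}(ii), the one on the path nearest to $y$ is forced.
\end{proof}

\begin{lemma}\label{lem:test}
Given its $k$ $T$-children, a small light vertex can be tested in $O((k+1)\log n)$ time, apart from a cost of $O(W\log^2n+nD\log^3n)$ over the whole run.
\end{lemma}

\begin{proof}
For $u\in H$, keep a list $L(u)$ of the members of $H\cap\fa(u)$, cut off after $D+1$ entries. New members are appended. These lists cost $O(W)$ in total.

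\emph{Tables.} Each record holds a table of pairs $(w,y)$, grouped by $w$ in a search tree. There are two kinds of pairs, stored as separate entries.

The first kind consists of the pairs with $y$ in the block and $w\in H\cap\pa(y)$. They are always kept up to date. Such a pair is created once and moves with $y$, so they require $O(W\log n)$ table operations.

For the second kind, the record has a set of \emph{registered} vertices. For each registered $u$, it stores $(w,u)$ for all $w$ in some prefix of $L(u)$. These pairs change only when the owner $v$ is tested. We then unregister the vertices that are not $T$-children of $v$, and delete their pairs. We register the remaining $T$-children, and extend each prefix to the whole of $L(u)$. One registration accounts for at most $D+1$ insertions and $D+1$ deletions during its lifetime.

\emph{The test.} After this update, \eqref{eq:local} holds exactly when the first coordinate of every group is a parent of $v$. Cutting off $L(u)$ does no harm, since $D+1$ distinct vertices cannot all be parents of the light vertex $v$. No first coordinate equals $v$, because $v$ has no child in $V_v$. Thus any pair whose first coordinate is not a parent of $v$ is a defect.

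Keep the groups in two lists, verified and unverified, with new groups unverified. The test takes unverified groups one by one and verifies those whose first coordinate is in $\pa(v)$, at a cost of $O(\log n)$ each. It stops at the first failure and returns a pair of that group. When the record changes owner, its verified groups become unverified. There are at most $D$ of them, since only light owners are tested. So the number of successful verifications is at most $nD$ plus the number of pair insertions.

\emph{Counting registrations.} It remains to show that there are $O(n\log^2n)$ registrations. Let $\sigma(u)$ be the record of $\pi(u)$, with a null value if $u$ is a root. When $u$ is registered at $\rho$, we have $\sigma(u)=\rho$. Between two registrations of $u$ at $\rho$, there is a test at which $\sigma(u)\ne\rho$. So the number of registrations of $u$ is at most one more than the number of changes of $\sigma(u)$.

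By Lemma~\ref{lem:split}, a change has one of three causes:
\begin{enumerate}
\item a break occurs at $u$;
\item $u$ is a root and receives a $T$-parent in an extension;
\item the block of $\pi(u)$ is split, and $\sigma(u)$ becomes the new record.
\end{enumerate}
Let $b_u$ be the number of breaks at $u$. Only a break can turn $u$ back into a root, so the second cause occurs at most $b_u+1$ times. By \eqref{eq:half}, the third cause at least halves $\lambda(\sigma(u))$, so it occurs at most $\log_2W$ times in succession. Thus $\sigma(u)$ changes $O((b_u+1)\log n)$ times. Summing over $u$ and applying Theorem~\ref{thm:breaks} gives $O(n\log^2n)$.
\end{proof}

\section*{Proofs of the main conclusions}

\subsection*{Proof of Lemma \ref{lem:force}}

\begin{proof}
(i) Let $H^*\supseteq H$ be d-convex. Put $Y=H^*\cap V_v$ and $P=H^*\cap\pa(v)$. Then $\An(Y)=V_v$, and $Y$ contains no proper descendant of $v$. By (F2), $P$ d-separates $v$ from $Y\setminus\fa(v)$ in $G_{H^*}$. By (F1) it does so in $G$, and by (F2) it separates them in $\Gamma_v$.

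Let $p$ be forced by $v$. There is a path in $\Gamma_v$ that goes from $v$ to $p$, and then through a component of $\Gamma_v-\fa(v)$ to a vertex of $H$. This last vertex is in $Y\setminus\fa(v)$. The only vertex of the path that can lie in $P$ is $p$. Hence $p\in H^*$.

(ii) We have $y\ne v$, since $w\notin\fa(v)$. Every $K$-neighbour of a vertex of $H$ is a parent of that vertex and lies outside $H$. In particular, the vertex just before $v$ on the path is in $\pa(v)\setminus H$.

Let $p$ be the first vertex of the path in that set, and delete the vertices of $H$ from the segment between $y$ and $p$. The two neighbours of a deleted interior vertex are both its parents, so what remains is a path in $\Gamma_v$. It begins at $y$ or at a parent of $y$. Its first vertex is therefore in $\fa(y)\setminus H$, and is adjacent to $w$ in $\Gamma_v$. Adding $w$ gives a path from $w$ to $p$ that meets $\fa(v)$ only at $p$. Thus $p$ is forced.
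\end{proof}

\subsection*{Proof of Theorem \ref{thm:criterion}}

\begin{proof}
If there is a defect, Lemma~\ref{lem:force} gives a vertex outside $H$ that belongs to every d-convex superset of $H$. This proves (i) $\Rightarrow$ (ii).

For (ii) $\Rightarrow$ (i), suppose an inducing path joins non-adjacent vertices $u\prec v$. Each of its vertices is a collider, an end, or an ancestor of one of these, so the path lies in $V_v$. No edge of the path has its tail at an interior vertex in $H$, since those vertices are colliders. No edge has its tail at $v$, since $v$ has no child in $V_v$. Hence all its edges are in $K[V_v]$, except possibly a first edge $u\to y$. Then $(u,u)$ or $(u,y)$ is a defect at $v$.

A vertex $w$ that violates \eqref{eq:local} differs from $v$, and so gives a defect at $v$. This proves (ii) $\Rightarrow$ (iii). For the converse, use induction along $\prec$. Let $y\in C(v)$ and $w\in H\cap\fa(y)$. If $y\in B(v)$, then $w=y=v$ or the first line of \eqref{eq:local} applies. Otherwise $y\in C(u)$ for a $T$-child $u$ of $v$. Then $w\in\fa(u)$ by induction, and the second line applies. In either case $w\in\fa(v)$.

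To decide (iii), order $H$ by a topological order of $G$, and find the blocks by successive backward searches. For $v$ in increasing order, compute the set $N(v)$ of all $z\succ v$ whose block is joined to $C(v)$ in $K$. It is obtained from the edges leaving $B(v)$ and the sets $N(u)\setminus\{v\}$ of the $T$-children $u$. By \eqref{eq:parent}, $\pi(v)=\min N(v)$ when this set is not empty.

Every $z\in N(v)$ has $v\in C(z)$, so either $z$ is a child of $v$ in $G$ or $(v,v)$ is a defect at $z$. We may therefore reject as soon as $|N(v)|$ exceeds the out-degree of $v$. Since each $N(u)$ is passed to only one vertex, this takes $O(n+m)$ time. Finally, check \eqref{eq:local} at each $v$ after marking $\pa(v)$. Each parent list is read a bounded number of times.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:split}}

\begin{proof}
(i) The sets $V_z$ do not change, and $K'$ is $K$ without the edges out of $p$. So $C'(z)\subseteq C(z)$. If $z$ is off the path, then $C(z)$ is disjoint from $B(v)$, and $p\notin C(z)$. Nor is $p$ a parent of any $y\in C(z)$, since the edge $py$ would then lie in $K[V_z]$. Thus no edge meeting $C(z)$ is deleted, and no set $H\cap\fa(y)$ with $y\in C(z)$ changes. The same holds for every member of $S(z)$, so the subtree is unchanged.

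(ii) For $u$ off the path, all edges of $K$ that meet $C(u)$ survive. Their other ends stay in the same blocks, except that $B(v)$ is replaced by two consecutive blocks. Now apply \eqref{eq:parent}.

(iii) Let $z$ be a proper ancestor of $z_i$ in $T'$. Then $z\ne p$, because $p\prec z_0$. Also $z_i\in C'(z)\subseteq C(z)$, so $z\in\{z_{i+1},\dots,z_l\}$. Hence $z_l$ remains a root. Moreover, if $z_i\in C'(z_{i+1})$ then $\pi'(z_i)=z_{i+1}$. Otherwise $C'(z_i)$ is not contained in $C'(z_{i+1})$, and so is disjoint from it.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:breaks}}

\begin{proof}
In a given split, put $c_i=|C(z_i)|$ and $c_i'=|C'(z_i)|$. Since $1\le c_0<\dots<c_l\le n$, at most $\log_{4/3}n$ indices have $c_{i+1}>\frac43c_i$. There are at most $n$ splits, so these indices account for $O(n\log n)$ breaks.

For any other break at $z_i$, Lemma~\ref{lem:split} shows that $C'(z_i)$ and $C'(z_{i+1})$ are disjoint subsets of $C(z_{i+1})$. Therefore
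\[
\min\{c_i',c_{i+1}'\}\le\tfrac12c_{i+1}\le\tfrac23c_i\le\tfrac23c_{i+1}.
\]
So for some $z\in\{z_i,z_{i+1}\}$, the set $C(z)$ shrinks to at most two thirds of its size. Charge the break to $z$. A vertex is charged at most twice in one split. Once $z$ is in $H$, the set $C(z)$ never grows, so $z$ is charged in at most $\log_{3/2}n$ splits.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}

\begin{proof}
\emph{Correctness.} We maintain the following invariant. Every passed vertex is small and satisfies the local condition. Every failed vertex is small, and its stored pair is a defect.

Tests and extensions preserve the invariant. By Lemma~\ref{lem:split}(i), a split preserves it at vertices off the path from $\tau(p)$ to its root. A passed or failed vertex on that path is small, so it belongs to $X\cup\{z^*\}$. It is therefore tested again or marked open.

Let $R$ be the set of targets so far. For any $v\in H$, the neighbours of $v$ in $\Gamma_v$ are exactly its parents. So the neighbours of a component of $\Gamma_v-\fa(v)$ lie in $\pa(v)$, and every queued vertex outside $H$ is forced. Thus each inserted vertex is a target or is forced. By Lemma~\ref{lem:force}(i) and induction, $H\subseteq\CH(R)$ throughout.

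When no rule applies, all light vertices of $H$ have passed. No vertex is forced by a heavy $v\in H$, since it would have been queued and inserted. By Lemma~\ref{lem:force}(ii), a heavy $v$ has no defect, so it also satisfies the local condition. By Theorem~\ref{thm:criterion}, $H$ is d-convex. As $R\subseteq H$, we obtain $H=\CH(R)$.

\emph{Heavy vertices.} The families $\fa(y)$, $y\in V_v$, are cliques that cover the edges of $\Gamma_v$. For each such family, connect the members of $\fa(y)\setminus\fa(v)$ by a path. The resulting graph has the same components as $\Gamma_v-\fa(v)$. Whenever $\fa(y)\setminus\fa(v)$ is not empty, list $\fa(y)\cap\fa(v)$ among the neighbours of its component. This takes $O(n+m)$ time for each heavy $v$, and each list is queued at most once. An insertion needs one component lookup for each heavy vertex. The total, including removals from the queue, is $O(h(n+m))$.

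\emph{Remaining work.} There are at most $n$ calls of \textsc{Insert}, and each creates at most two open marks. Rule (b) makes such a call, and rule (c) removes an open mark. So these rules are applied at most $3n$ times. Keep the open and failed vertices in lists.

The vertices tested in one call or rule have $O(D)$ $T$-children in all. By Lemmas~\ref{lem:forest} and~\ref{lem:test}, each call or rule therefore costs $O(D\log n)$, apart from the total costs in Lemmas~\ref{lem:records}--\ref{lem:test}. Adding these costs proves the first bound.

\emph{Choice of $D$.} An isolated vertex belongs to the hull only if it is a target. We may set such vertices aside and assume $n\le2m$. For $D=d$, we have $h=0$. For $D=\lceil m/\sqrt n\rceil$, we have $h\le m/D\le\sqrt n$, so both $nD$ and $h(n+m)$ are $O(m\sqrt n)$. The better of the two choices gives the second bound.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:strong}}

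\begin{proof}
Let $U$ be the union of all non-adjacent pairs of vertices that have a common child in $\An(R)$. To decide whether $x\in U$, mark the neighbours of $x$ and scan the parents of its children. This finds $U$ in $O(n+md)$ time.

Every strongly d-convex superset of $R$ contains $U$, and hence contains $H=\CH(R\cup U)$. The set $\An(R)$ is d-convex, because its graph $K$ has no edges and so there are no defects. Thus $H\subseteq\An(R)$ and $\An(H)=\An(R)$. It follows that $H$ is strongly d-convex.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:hard}}

\begin{proof}
Write $\sim$ for adjacency in the tripartite graph, and let $J=\{1,\dots,a\}$. The DAG has the vertices of $Q$, a vertex $u_i$ for each $i\in I$, a vertex $x_{ij}$ for each edge between $i\in I$ and $j\in J$, vertices $y_j,p_j,c_j$ for each $j\in J$, and two further vertices $p_{a+1}$ and $z$. The parent sets are
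\begin{align*}
\pa(u_i)&=\{q\in Q:q\sim i\}\cup\{x_{ij}:j\sim i\},\\
\pa(y_j)&=\{x_{ij}:i\sim j\},\\
\pa(p_j)&=\{y_j\}\cup\{u_i:i\in I\}\cup\{q\in Q:q\not\sim j\}\cup\{x_{ik}:i\sim k,\ k<j\},\\
\pa(c_j)&=\{y_j,p_{j+1}\},\\
\pa(z)&=V\setminus\{z,y_1,\dots,y_a\}.
\end{align*}
The other vertices have no parents. Listing the groups in the order $Q,x,u,y,p,c,z$, each by increasing index, gives a topological order. There are $O(a^2)$ vertices and $O(a^3)$ edges. Put $R=Q\cup\{u_i:i\in I\}\cup\{p_1,z\}$ and $t=p_{a+1}$.

Suppose that $p_j\in\CH(R)$ and that $i,j,q$ form a triangle. Apply Lemma~\ref{lem:force}(i) to $H=\{q,p_j\}$ and $v=p_j$. The path $q,x_{ij},y_j$ in $\Gamma_{p_j}$ meets $\fa(p_j)$ only at $y_j$, so $y_j\in\CH(R)$. Apply the lemma again to $H=\{y_j,z\}$ and $v=z$. The vertex $y_j\notin\fa(z)$ is adjacent in $\Gamma_z$ to $p_{j+1}$, so $p_{j+1}\in\CH(R)$. By induction, $t\in\CH(R)$ if every $j$ lies in a triangle.

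Conversely, suppose that $j$ lies in no triangle. Obtain $H$ from $V$ by removing all $x_{ik}$, $y_k$, $c_k$ and $p_{k+1}$ with $k\ge j$, and order it as above. Then $R\subseteq H$ and $t\notin H$. A vertex of $H$ with all its parents in $H$ is isolated in $K$ and has no defect. Only the $u_i$, $p_j$ and $z$ remain to be checked.
\begin{itemize}
\item The set $C(u_i)$ consists of $u_i$ and the vertices $x_{ik}$ with $k\ge j$. The latter are outside $H$ and have no parents, so there is no defect at $u_i$.
\item The set $C(p_j)$ consists of $p_j$, $y_j$ and the sets $C(u_i)$ with $i\sim j$. We have $H\cap\fa(y_j)=\emptyset$. For $i\sim j$, the set $H\cap\fa(u_i)$ consists of $u_i$, the $x_{ik}$ with $k<j$, and the $q\in Q$ with $q\sim i$. All are parents of $p_j$, because $j$ lies in no triangle. So there is no defect at $p_j$.
\item The vertices of $H\setminus\fa(z)$ are the $y_k$ with $k<j$. Such a vertex belongs only to the families of $y_k$, $p_k$ and $c_k$. These three vertices are isolated in $K$ and lie outside $C(z)$. So there is no defect at $z$.
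\end{itemize}
By Theorem~\ref{thm:criterion}, $H$ is d-convex. Hence $t\notin\CH(R)$.
\end{proof}

\end{document}
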